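# On the Limits of Infinite Memory in Accelerated Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cevher's ∞-memory hard thresholding method moves along a sum of past gradients with geometric weights $\tau^j$. Its original guarantee covers $\tau=1/4$. We determine, up to a constant factor, the restricted isometry constant that the method needs as $\tau\to1$. For every $\tau<1$, it converges linearly and robustly if $\delta_{3K}\le(1-\tau)^2/60$. Conversely, for $\tau$ near $1$ and $K$ large enough, we construct a noiseless problem with $\delta_{3K}\le5(1-\tau)^2$ on which the method, started from zero, never converges. When the starting point may be adversarial, the same quadratic law holds at $K=2$ for every sufficiently incoherent matrix with unit columns. For $M\times N$ Gaussian matrices with $K\to\infty$ and $K\le N^{1/25}$, the ratio $M/(K\log N)$ beyond which all signals are recovered from all starting points has order $(1-\tau)^{-4}$ as $\tau\to1$. These results also hold for momentum iterative hard thresholding with unit step size.

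**Keywords:** sparse recovery, hard thresholding methods, momentum, restricted isometry property, lower bounds.

## 1. INTRODUCTION

Let $A\in\mathbb R^{M\times N}$, and let $\Sigma_K^N$ be a union of coordinate subspaces of dimension at most $K$. The task is to recover $x^*\in\Sigma_K^N$ from

$$u=Ax^*+n,\tag{1}$$

where $n$ is noise. Write $H_K$ for the Euclidean projection onto $\Sigma_K^N$, and $[z]_{\mathcal S}$ for the vector $z$ with its entries outside $\mathcal S$ set to zero.

Cevher [1] proposed three accelerations of iterative hard thresholding (IHT) [2]. The third, modeled on approximate message passing, remembers all past gradients:

$$g_i=A^\top(u-Ax_i),\qquad y_i=\mu_i[g_i]_{\mathcal S_i}+\tau y_{i-1},\qquad x_{i+1}=H_K(x_i+y_i).\tag{2}$$

Here $x_0\in\Sigma_K^N$, $y_{-1}=0$, and $\tau\in[0,1)$. With $\mathcal X_i=\operatorname{supp}(x_i)$, the method **∞-IHT** of [1] uses

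$$\mathcal S_i=\mathcal X_i\cup\operatorname{supp}H_K\big([g_i]_{\mathcal X_i^c}\big),\qquad \mu_i=\frac{\|[g_i]_{\mathcal S_i}\|^2}{\|A[g_i]_{\mathcal S_i}\|^2}.\tag{3}$$

The full gradient with a constant step size gives the momentum IHT (**MIHT**) of Jin and Xie [3].

Guarantees for (2) rest on the restricted isometry property (RIP). We denote by $\delta=\delta_{3K}$ the smallest constant such that

$$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2\tag{4}$$

whenever $z$ is a sum of three vectors of $\Sigma_K^N$.

The guarantees that we know of for (2) require a short memory. Proposition 4 of [1] takes $\tau=1/4$. The recent condition of Mukhopadhyay and Mukherjee [4, Proposition 3], which builds on [3], forces $\tau<0.382$ even if $\delta=0$. Yet MIHT is run with $\tau=0.8$ in [4]. Methods that extrapolate from the last two iterates are analyzed in [5–7], but they follow different recursions.

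There are two reasons to hope that a fixed isometry constant suffices for all $\tau<1$. First, this is true of the Nesterov-type 1-memory scheme [1, Proposition 3]. Second, on a fixed support and with unit step, (2) is Polyak's heavy-ball method [8], which is stable for all $\tau<1$ and $\delta<1$. The heavy-ball cycles of [9, 10] need non-quadratic objectives. We show that the hope is false, because changes of support can sustain an oscillation.

**Contributions:** Put $\epsilon=1-\tau$, so that $1/\epsilon$ is the length of the memory. For both ∞-IHT and unit-step MIHT, we prove the following.

- The condition $\delta\le\epsilon^2/60$ suffices for every $\tau<1$ (Proposition 1).
- For $K=2$ and every matrix with unit columns and small coherence $\vartheta$, recovery from all starting points first breaks down at $\epsilon\asymp\sqrt\vartheta$ (Proposition 2).
- For small $\epsilon$ and large $K$, the condition $\delta\le5\epsilon^2$ does not suffice, even from $x_0=0$ (Proposition 3).
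- For Gaussian matrices with $K\to\infty$ and $K\le N^{1/25}$, and for small fixed $\epsilon$, recovery from all starting points sets in for good at $M\asymp\epsilon^{-4}K\log N$ (Proposition 4).

## 2. PRELIMINARIES

**Notation:** The norm $\|\cdot\|$ is the Euclidean or spectral norm, $[z]_j$ is the $j$-th entry of $z$, and $1_{\mathcal S}$ is an indicator vector. Let $\mathcal M$ be the family of supports that defines $\Sigma_K^N$, and put $\|z\|_{\mathcal M}=\max_{\mathcal S\in\mathcal M}\|[z]_{\mathcal S}\|$ and $\mathcal X^*=\operatorname{supp}(x^*)$. Ties in $H_K$ are broken arbitrarily. Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise.

A run of (2) is *admissible* if each $\mathcal S_i$ is either the set in (3) or $\{1,\dots,N\}$, and $1-\delta\le\mu_i^{-1}\le1+\delta$. Both ∞-IHT and unit-step MIHT are admissible; in (3) we take $\mu_i=1$ if the restricted gradient vanishes. A method *recovers globally* if, for $n=0$, we have $x_i\to x^*$ for all $x^*,x_0\in\Sigma_K^N$.

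**Structure of the error:** Define

$$e_i=x_i-x^*,\qquad v_i=e_i+y_i,\qquad \xi_i=e_i+\mu_i[g_i]_{\mathcal S_i}.$$

Thus $v_i$ is the error before thresholding, and $\xi_i$ is what that error would be without memory. Recursion (2) becomes

$$v_0=\xi_0,\qquad e_{i+1}=H_K(x^*+v_i)-x^*,\qquad v_{i+1}=\tau(v_i-e_i)+\xi_{i+1}.\tag{5}$$

The matrix enters only through $\xi_i$.

PROPERTY 1 (MEMORYLESS ERROR). *If $\delta\le1/60$, then every admissible run satisfies $\|\xi_i\|_{\mathcal M}\le3.3\,\delta\|e_i\|+1.7\|n\|$.*

This estimate is standard in form; compare [5, 11, 12].

**A common contraction:** Apart from the input $\xi$, a coordinate outside $\mathcal X^*$ follows one of two linear maps, according to whether $H_K$ keeps it or drops it. As in the theory of the joint spectral radius [13], we use a norm that both maps contract.

PROPERTY 2 (HEXAGONAL NORM). *Let $\rho=1-\epsilon/3$. For $e,v$ in any normed space, set*

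$$\nu(e,v)=\max\{\rho|e|,\ |v|,\ \rho^2|v-e|\}.$$

*Then $\nu(e,0)=\rho|e|$ and $\nu(0,v)=|v|$. For every $\tau'\in[0,\tau]$,*

$$\nu\big(v,\tau'(v-e)\big)\le\rho\,\nu(e,v),\qquad \nu\big(0,\tau'(v-e)\big)\le\rho\,\nu(e,v).\tag{6}$$

All proofs are in the Appendix.

## 3. RECOVERY VIA THE HEXAGONAL NORM

**Motivation:** The analyses in [1, 4] charge a constant factor for each thresholding step and apply the triangle inequality to the memory. This loses the cancellation between past gradients, and so caps $\tau$ even for orthonormal $A$.

**Main idea:** By (6), coordinates outside $\mathcal X^*$ contract regardless of what $H_K$ does. Coordinates in $\mathcal X^*$ are disturbed when they are dropped, but the dropped energy is at most the energy kept outside $\mathcal X^*$. The dynamics are therefore a cascade of two stable systems, each with gain $\mathcal O(1/\epsilon)$.

PROPOSITION 1. *If $\tau\in[0,1)$ and $\delta\le\epsilon^2/60$, then every admissible run satisfies*

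$$\|x_i-x^*\|\le\frac6\epsilon\Big(1-\frac\epsilon{20}\Big)^i\|x_0-x^*\|+\frac{170}{\epsilon^2}\|n\|.\tag{7}$$

*The bound persists if the momentum in (2) is any sequence $\tau_i\in[0,\tau]$, possibly chosen adaptively.*

We have not optimized the constants, and those of [4] are better for small $\tau$. The argument also reaches step sizes that are not close to one.

REMARK 1. *Consider MIHT with $0<\mu<2+2\tau$. Let $\kappa_0=1$, $\kappa_1=\tau-\mu$, and $\kappa_{m+1}=(1+\tau-\mu)\kappa_m-\tau\kappa_{m-1}$. If $\tau\sup_m|\kappa_m|<1$, then linear convergence up to a multiple of $\|n\|$ holds for $\delta\le\delta_0(\mu,\tau)$, where $\delta_0>0$. This covers the tuning $(\mu,\tau)=(0.6,0.8)$ used in [4].*

## 4. FAILURE VIA RESONANCE

From here on, $n=0$ and $\Sigma_K^N$ is the set of all $K$-sparse vectors. We call a run *trapped* if, for every $i\not\equiv1\pmod3$, the iterate $x_i$ vanishes at some index $j$ with $|[x^*]_j|=1$. A trapped run has error at least $1$ in two out of every three iterations.

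**Motivation:** Proposition 1 pays the gain $1/\epsilon$ twice. To show that both payments are needed, we make the two parts of the cascade drive each other.

**Main idea:** For $A=I$ and $\tau=1$, the error of a kept coordinate is a multiple of the 6-periodic sequence

$$(\chi_0,\dots,\chi_5)=(-1,0,1,1,0,-1).$$

Take two true coefficients of size $1$ that swing down to zero in opposite phases. Damping makes each of them stop $\mathcal O(\epsilon)$ short of zero. A false coordinate with correlation $\gamma$ to both resonates with them and reaches size about $2\gamma/\epsilon$. If $\gamma\ge3\epsilon^2$, it displaces each true coefficient at the bottom of its swing. Thresholding then sets that coefficient exactly to zero, which restores the lost amplitude.

We need a robust block version of this mechanism. Partition the indices into $P,Q,F,R,Z$, with $|P|=|Q|=|F|=k\ge1$ and $|R|=K-2k$. Put $\Omega=P\cup Q\cup F\cup R$, $h=1_P+1_Q$, and $\sigma=\gamma/\epsilon$. Let $D_l$ be $P$, $F$, or $Q$ according as $\chi_l$ is $-1$, $0$, or $1$.

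LEMMA 4.1 (TRAP). *There is an absolute $\sigma_0>0$ with the following property. Let $3\epsilon\le\sigma\le\sigma_0$, and consider (5) with arbitrary inputs $\xi_l$. Suppose that, outside $R$,*

$$x^*=1_P-1_Q,\qquad e_0=-h-2\sigma1_F.\tag{8}$$

*Suppose that the following hold entrywise for $0\le l\le i$:*

$$\begin{aligned}
|\xi_l|&\le\epsilon/1000&&\text{on }P\cup Q,\\
|\xi_l+2\gamma\chi_l|&\le(0.33|\chi_l|+0.01)\gamma&&\text{on }F,\\
|\xi_l|&\le(2|\chi_l|+0.01)\gamma&&\text{on }Z,\\
|x^*+v_l|&\ge1&&\text{on }R.
\end{aligned}\tag{9}$$

*For $l=0$, the second line may be replaced by $|\xi_0|\le3\gamma$. Then, for $1\le l\le i+1$:*

1. *$\operatorname{supp}(x^*+e_l)=\Omega\setminus D_l$.*
2. *$|e_l-\chi_lh|\le2.5\sigma$ entrywise outside $R$.*
3. *If $l\ge4$ and $\chi_l=0$, then the entries of $e_l$ on $P$ and $Q$ are within $0.02\epsilon$ of $m_1\epsilon$ and $m_2\epsilon$, respectively, for some $(m_1,m_2)\in\pm\{(1,2),(4,3),(5,4),(4,5)\}$.*

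Such a trap is present in every incoherent matrix.

PROPOSITION 2. *Let $K=2$ and $N\ge3$. Let $A$ have unit columns $a_j$ and coherence $\vartheta=\max_{j\ne l}|a_j^\top a_l|>0$. For an absolute constant $C$:*

1. *If $\epsilon\ge\sqrt{300\vartheta}$, then every admissible method recovers globally.*
2. *If $C\vartheta\le\epsilon\le\sqrt{\vartheta/6}$, then there are $x^*,x_0\in\Sigma_2^N$ for which every admissible run is trapped.*

In particular, no rule for selecting steps within the RIP interval removes the obstruction.

## 5. ZERO INITIALIZATION VIA POLYNOMIAL APPROXIMATION

**Motivation:** The usual starting point is $x_0=0$. All true coefficients then swing in the same phase, whereas (8) requires opposite phases.

**Main idea:** A single impulse in $\xi_1$ converts the zero start into (8). We produce it with additional true coefficients that are large and weakly coupled to the trap. Their errors follow the polynomials

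$$p_{-1}=p_0=1,\qquad p_{l+1}(\lambda)=(1+\tau-\mu_l\lambda)p_l(\lambda)-\tau p_{l-1}(\lambda).\tag{10}$$

Each error oscillates for a long time, but a suitable combination nearly cancels at every time except $l=1$.

LEMMA 5.1 (IMPULSE). *Let $0<\tau<1$ and $0<\zeta\le\epsilon/20$. For every sufficiently large $T$, there are $\eta\in(0,\zeta]$, distinct $\lambda_0,\dots,\lambda_T\in[1,1+\eta/2]$, and real $c_0,\dots,c_T$ such that*

$$\Big|\sum_{j=0}^Tc_jp_l(\lambda_j)-1_{\{l=1\}}\Big|\le\zeta\qquad\text{for all }l\ge0,\tag{11}$$

*whenever $|\mu_l-1|\le\epsilon/20$ for all $l$ and $|\mu_l-1|\le\eta$ for $l\le T$.*

PROPOSITION 3. *There is an absolute $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and every $K\ge K_0(\epsilon)$, there are a matrix $A$ with $M<N$ and $\delta_{3K}\le5\epsilon^2$, and a signal $x^*\in\Sigma_K^N$, for which both ∞-IHT and unit-step MIHT are trapped from $x_0=0$.*

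Hence, for $\tau$ near $1$, the best possible RIP threshold that is uniform in $K$ lies between $(1-\tau)^2/60$ and $5(1-\tau)^2$.

## 6. GAUSSIAN MATRICES

**Motivation:** A sharp RIP condition may still be pessimistic for random matrices. For global recovery by (2), it gives the correct order of the number of measurements.

PROPOSITION 4. *There are absolute constants $C,\epsilon_0>0$ with the following property. Fix $\tau\in[0,1)$ and $\beta>0$. Let $A$ have iid $\mathcal N(0,1/M)$ entries, where*

$$K\to\infty,\qquad K\le N^{1/25},\qquad M/(K\log N)\to\beta.$$

*With probability tending to one:*

1. *If $\beta\ge C\epsilon^{-4}$, then ∞-IHT and unit-step MIHT recover globally.*
2. *If $\epsilon\le\epsilon_0$ and $\beta\le\epsilon^{-4}/16$, then unit-step MIHT is trapped for some $x^*,x_0\in\Sigma_K^N$ depending on $A$. If also $\beta\ge C\epsilon^{-2}$, then the same holds for ∞-IHT.*

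**Main idea:** We fix $F$ and select $P$ and $Q$ among the columns that correlate strongly with $A1_F$. The difficulty is that (9) must hold at every coordinate and at every time, while the RIP controls only Euclidean norms. We use rotation invariance to build a norm that controls all the fluctuations the iteration can generate.

Let $E=A^\top A-I$, and let $J$ be the orthogonal projection onto the span of $1_P,1_Q,1_F$.

LEMMA 6.1 (GAUSSIAN BLOCKS). *In the regime of Proposition 4, fix $\theta\in(0,1/3]$, and put $k=\lfloor\theta K\rfloor$ and $\gamma=0.95\sqrt{2k\log N/M}$. Assume that $\lim\gamma<10^{-3}$. With probability tending to one, there is a partition as in Section 4 with the following properties.*

1. *$\|E_{\Omega\Omega}-E^0\|=o(1)$, where $E^0=\frac\gamma k(1_Fh^\top+h1_F^\top)+\frac{\gamma^2}khh^\top$.*
2. *For $B\in\{P,Q,F\}$, the entries of $E1_B$ outside $R$ are $\mathcal O(\gamma)$. For all $\alpha\in\mathbb R^2$ and $z=\alpha_11_P+\alpha_21_Q$,*
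$$|[Ez]_j-\gamma(\alpha_1+\alpha_2)|\le0.22\gamma\|\alpha\|\ \ (j\in F),\qquad |[Ez]_j|\le1.06\gamma\|\alpha\|\ \ (j\in Z).\tag{12}$$
3. *There is a norm $|\cdot|_*$ on $\mathbb R^\Omega$ that does not increase under restriction to $P$, $Q$, $F$, or $R$, and is at most $1$ at $1_P,1_Q,1_F$. For a constant $C_*=C_*(\beta,\theta)$ and all $z\in\mathbb R^\Omega$,*
$$\|z\|\le\sqrt K|z|_*,\qquad |(I-J)E_{\Omega\Omega}z|_*\le o(1)|z|_*,\qquad \max_{j\notin R}|[Ez]_j|\le C_*|z|_*.\tag{13}$$

## 7. CONCLUSIONS

The ∞-memory guarantee of [1] extends to every momentum below one, provided the isometry constant shrinks like the inverse square of the memory length. This order cannot be improved. It separates the scheme from its 1-memory counterpart, which tolerates a fixed isometry constant for all $\tau\le1$.

The lower bounds concern recursion (2) with steps close to one. They do not cover damped steps, restarts, or least-squares refitting; every third iterate of our trapped runs has the correct support. The signal in Proposition 3 has a large dynamic range. We leave open the exact constant in front of $\epsilon^2$, the optimal noise factor in (7), and the Gaussian measurement count from $x_0=0$.

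## APPENDIX A. PROOFS OF KEY RESULTS

*Proof.* [Property 1] We omit the index $i$. Put $r=e+\mu g=(I-\mu A^\top A)e+\mu A^\top n$. Let $\mathcal U=\mathcal X\cup\mathcal X^*\cup\mathcal T$, where $\mathcal T$ is contained in a member of $\mathcal M$. By (4),

$$\|[r]_{\mathcal U}\|\le\frac{2\delta}{1-\delta}\|e\|+\frac{\sqrt{1+\delta}}{1-\delta}\|n\|.$$

For the full gradient, $\xi=r$, and the claim follows.

Otherwise, take $\mathcal T=\mathcal S\setminus\mathcal X$. Optimality of $\mathcal T$ gives $\|[g]_{\mathcal X^*\setminus\mathcal S}\|\le\|[g]_{\mathcal T\setminus\mathcal X^*}\|$, and $\mu g=r$ on $\mathcal T\setminus\mathcal X^*$. Now $\xi=r$ on $\mathcal S$, $\xi=r-\mu g$ on $\mathcal X^*\setminus\mathcal S$, and $\xi=0$ elsewhere. With $a=\|[r]_{\mathcal S}\|$ and $b=\|[r]_{\mathcal U\setminus\mathcal S}\|$, we get

$$\|\xi\|^2\le a^2+(a+b)^2\le\Big(\frac{1+\sqrt5}2\Big)^2(a^2+b^2).$$

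Substituting $\delta\le1/60$ gives the stated constants. □

*Proof.* [Property 2] The two identities are immediate. Write $\nu=\nu(e,v)$. Since $\tau'\le1-\epsilon\le\rho^3$, we have $\tau'|v-e|\le\rho\nu$. This is the second inequality in (6). For the first, it remains to note that $\rho|v|\le\rho\nu$ and

$$\rho^2|(1-\tau')v+\tau'e|\le\rho\big((1-\tau')\rho+\tau'\big)\nu\le\rho\nu.\qquad\square$$

*Proof.* [Proposition 1] Let $\nu_i$ be the vector with entries $\nu([e_i]_j,[v_i]_j)$. Put

$$\Psi_i=\|[\nu_i]_{\mathcal X^*}\|,\qquad \Phi_i=\|[\nu_i]_{(\mathcal X^*)^c}\|_{\mathcal M}.$$

Let $w_i=[x^*+v_i]_{\mathcal X^*\setminus\mathcal X_{i+1}}$. Since $H_K$ retains the largest possible energy,

$$\|w_i\|\le\|[v_i]_{\mathcal X_{i+1}\setminus\mathcal X^*}\|\le\Phi_i.$$

Moreover, $e_{i+1}=[v_i]_{\mathcal X^*}-w_i+[v_i]_{\mathcal X_{i+1}\setminus\mathcal X^*}$. Applying Property 2 to each coordinate of (5), with any momentum in $[0,\tau]$, we obtain

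$$\begin{aligned}
\Phi_{i+1}&\le\rho\Phi_i+\|\xi_{i+1}\|_{\mathcal M},\\
\Psi_{i+1}&\le\rho\Psi_i+\rho\Phi_i+\|\xi_{i+1}\|_{\mathcal M},\\
\|e_{i+1}\|&\le\Psi_i+\sqrt2\,\Phi_i.
\end{aligned}\tag{14}$$

Set $\ell=5/\epsilon-1\ge4$ and $V_i=\Psi_i+\ell\Phi_i$. Property 1 and $\delta\le\epsilon^2/60$ yield

$$V_{i+1}\le(\rho+0.275\epsilon)\Psi_i+\Big(\ell-\frac23+0.39\epsilon\Big)\Phi_i+\frac{8.5}\epsilon\|n\|\le\Big(1-\frac\epsilon{20}\Big)V_i+\frac{8.5}\epsilon\|n\|.$$

Also, $V_0\le(5/\epsilon)(\|e_0\|+\|\xi_0\|_{\mathcal M})\le(5.3\|e_0\|+8.5\|n\|)/\epsilon$. Summing the geometric series and using $\|e_i\|\le V_{i-1}$ proves (7) for $i\ge1$. The case $i=0$ is trivial. □

*Proof.* [Remark 1] Write $\xi_i=(1-\mu)e_i+\xi_i'$, so that $\|\xi_i'\|_{\mathcal M}\le\mu\delta\|e_i\|+\mu\sqrt{1+\delta}\|n\|$. The map for a dropped coordinate outside $\mathcal X^*$ is unchanged. A kept coordinate follows

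$$\mathsf K(e,v)=\big(v,\tau(v-e)+(1-\mu)v\big).$$

Its characteristic polynomial $z^2-(1+\tau-\mu)z+\tau$ has both roots in the open unit disc. By hypothesis, we can choose $\rho<1$ above its spectral radius with $\tau\sup_m\rho^{-m}|\kappa_m|\le\rho$. Both maps then contract the norm

$$\sup_{m\ge0}\rho^{-m}\big|\langle(-1,1),\mathsf K^m(e,v)\rangle\big|$$

by the factor $\rho$. Thus (14) holds with $\xi'$ in place of $\xi$, with diagonal coefficients $\rho$, and with the other coefficients depending only on $(\mu,\tau)$. Taking $\ell$ large and then $\delta$ small proves the claim.

For $(\mu,\tau)=(0.6,0.8)$, the recurrence gives

$$0.44\kappa_m^2\le\kappa_{m+1}^2-1.2\kappa_{m+1}\kappa_m+0.8\kappa_m^2=0.6\cdot0.8^m.$$

Hence $\tau|\kappa_m|<0.94$. □

*Proof.* [Lemma 4.1] We take $\sigma_0$, and hence $\epsilon$, sufficiently small. We first estimate $v_l$ assuming that iterates $1,\dots,l$ have the stated supports. We then check that the next support is also as stated, which completes an induction.

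*Coordinates in $P$.* At a time $m\equiv0\pmod6$, the state is $(e_m,v_m)=(-1,s)$. The coordinate is kept in the next four iterates and dropped in the following two. For $|s|\le5\epsilon$ and zero inputs, (5) gives, up to $\mathcal O(\epsilon^2)$,

$$(v_{m+1},\dots,v_{m+6})=(1-\epsilon+s,\ \ 1-2\epsilon,\ \ -\epsilon-s,\ \ -1+2\epsilon-s,\ \ -1+4\epsilon,\ \ 4\epsilon).\tag{15}$$

The difference between two trajectories with the same drops obeys the maps in (6). Hence the six inputs change each entry by at most $0.006\epsilon$, and (15) holds with total error at most $0.007\epsilon$. Initially $|s|\le0.001\epsilon$. In all later periods $|s-4\epsilon|\le0.007\epsilon$, so the errors do not accumulate.

*Coordinates in $Q$.* Here $e_2=e_3=1$. In the same way,

$$(v_0,v_1,v_2,v_3)=(0,\ 1-\epsilon,\ 1-2\epsilon,\ -2\epsilon)$$

with error at most $0.005\epsilon$. From time $3$ on, $-v$ obeys (15), starting from $s\approx2\epsilon$.

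These formulas prove item 3, and item 2 on $P\cup Q$. They also show that a coordinate of $P\cup Q$ has $|x^*+v_l|\le4.1\epsilon\le1.4\sigma$ if it belongs to $D_{l+1}$, and $|x^*+v_l|\ge1/2$ otherwise.

*Coordinates in $F$.* For $m\equiv1\pmod3$ we have $e_m=0$, and the coordinate is kept in the next two iterates. Therefore

$$\begin{aligned}
v_{m+1}&=\tau v_m+\xi_{m+1},\\
v_{m+2}&=-\tau\epsilon v_m+\tau\xi_{m+1}+\xi_{m+2},\\
v_{m+3}&=-\tau^2(1+\epsilon)v_m-\tau\epsilon\xi_{m+1}+\tau\xi_{m+2}+\xi_{m+3}.
\end{aligned}$$

Put $a_m=\chi_{m+1}v_m$. Since $\chi_{m+1}=\chi_{m+2}=-\chi_{m+4}$ and $\chi_{m+3}=0$, assumption (9) gives

$$a_{m+3}=(1-\epsilon-\epsilon^2+\epsilon^3)a_m+f_m,\qquad 1.6\gamma\le f_m\le2.4\gamma.$$

This recursion preserves the interval $[1.55\sigma,2.45\sigma]$, which contains $a_1=2\sigma+\mathcal O(\epsilon\sigma)$. Consequently, $|v_m|,|v_{m+1}|\in[1.5\sigma,2.5\sigma]$ and $|v_{m+2}|\le8\gamma$. Also $|v_0|\le3\gamma$. This proves item 2 on $F$.

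*Coordinates in $Z$.* Here $e_l=0$, so $v_l=\sum_{m\le l}\tau^{l-m}\xi_m$. Any three consecutive inputs have total magnitude at most $4.03\gamma$. Thus $|v_l|\le4.03\gamma/(1-\tau^3)\le1.4\sigma$.

*The next support.* Together with the assumption on $R$, these bounds show that $|x^*+v_l|\ge1.5\sigma$ on the $K$ indices of $\Omega\setminus D_{l+1}$, and $|x^*+v_l|\le1.4\sigma$ elsewhere. So $H_K$ selects the stated support. □

*Proof.* [Proposition 2] Gershgorin's theorem gives $\delta_6\le5\vartheta$, so item 1 follows from Proposition 1.

For item 2, choose distinct $p,q,f$ that maximize $|a_f^\top a_p|+|a_f^\top a_q|$, and call the maximum $2\gamma$. Then $\vartheta/2\le\gamma\le\vartheta$, so $3\epsilon\le\sigma\le1/C$. The recursion is equivariant under sign changes of columns, so we may take both inner products to be nonnegative. Let $P=\{p\}$, $Q=\{q\}$, $F=\{f\}$, and $R=\emptyset$. Define $x^*$ and $x_0=x^*+e_0$ by (8). Both are 2-sparse.

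Assume (9) before time $i$. By Lemma 4.1, or by (8) if $i=0$, we have $Ee_i=\chi_iEh+\mathcal O(\gamma\sigma)$ entrywise, where $E=A^\top A-I$. A dropped true coordinate has gradient of size $1+\mathcal O(\gamma)$, whereas the gradient on $Z$ is $\mathcal O(\gamma)$. Hence $\operatorname{supp}(e_i)\subseteq\mathcal S_i$. It follows that $\xi_i=0$ outside $\mathcal S_i$, and

$$\xi_i=(1-\mu_i)e_i-\mu_iEe_i\qquad\text{on }\mathcal S_i.\tag{16}$$

Here $\mu_i=1+\mathcal O(\gamma)$. On $P\cup Q$, the right side is $\mathcal O(\gamma)=\mathcal O(\sigma\epsilon)$. On $F\cup Z$, it is $-\chi_iEh+\mathcal O(\gamma\sigma)$.

Now $[Eh]_f=2\gamma$, and $|Eh|\le2\gamma$ on $Z$ by maximality. Also, $f\notin\mathcal S_i$ is possible only if $\chi_i=0$. Thus (9) holds at time $i$ when $C$ is large. By induction, the run is trapped. □

*Proof.* [Lemma 5.1] Let $p_l^\circ$ be the polynomials (10) for unit steps. Put $D(z)=1-\tau z+\tau z^2$ and $\psi(z)=z/D(z)$. Their generating function is $(1-\tau z)/(D(z)+(\lambda-1)z)$. Differentiating in $\lambda$ gives

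$$\sum_{l\ge0}\frac{(-1)^m}{m!}(p_l^\circ)^{(m)}(1)\,z^l=\frac{1-\tau z}{D(z)}\psi(z)^m.\tag{17}$$

Both zeros of $D$ have modulus $\tau^{-1/2}$. Moreover, $\psi(z)=\psi(z')$ implies $(z-z')(1-\tau zz')=0$. Hence $\psi$ maps the disc $|z|<\tau^{-1/2}$ conformally onto a simply connected domain. The function $zD(z)/(1-\tau z)$ is holomorphic on this disc, so it is a holomorphic function of $\psi$.

By Runge's theorem, every holomorphic function on a simply connected planar domain is a locally uniform limit of polynomials [14, Theorem 13.11]. So there are $b_0,\dots,b_{m_0}$ with

$$\Big|\frac{1-\tau z}{D(z)}\sum_mb_m\psi(z)^m-z\Big|\le\frac\zeta3\qquad(|z|=1).$$

Define $\Lambda_0(p)=\sum_m\operatorname{Re}(b_m)(-1)^mp^{(m)}(1)/m!$. Cauchy's coefficient estimate and (17) give $|\Lambda_0(p_l^\circ)-1_{\{l=1\}}|\le\zeta/3$ for all $l$.

Now allow any steps with $|\mu_l-1|\le\epsilon/20$. For complex $\lambda$ with $|\lambda-1|\le\epsilon/20$, we have $|1-\mu_l\lambda|\le\epsilon/6$. Property 2 gives $\nu(p_0,p_1)\le1-\epsilon/6$ and $\nu(p_{l+1},p_{l+2})\le(1-\epsilon/6)\nu(p_l,p_{l+1})$. Thus

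$$|p_l(\lambda)|\le(1-\epsilon/6)^l.\tag{18}$$

By Cauchy's estimates, the derivatives of $p_l$ of order at most $m_0+1$ decay geometrically on $|\lambda-1|\le\epsilon/40$, uniformly in the steps.

Take any $T\ge\max\{m_0,1\}$ so large that $|\Lambda_0(p_l)|\le\zeta/3$ for $l>T$. By continuity, choose $\eta\le\zeta$ such that $|\Lambda_0(p_l-p_l^\circ)|\le\zeta/3$ for $l\le T$ whenever $\mu_0,\dots,\mu_T$ are within $\eta$ of $1$.

Finally, replace the derivatives in $\Lambda_0$ by forward difference quotients on the nodes $\lambda_j=1+j\Delta$. For sufficiently small $\Delta\le\eta/(2T)$, the derivative bounds show that this changes every $\Lambda_0(p_l)$ by at most $\zeta/3$. This gives (11), with $c_j=0$ for $j>m_0$. □

*Proof.* [Proposition 3] Let $\gamma=3\epsilon^2$, $\sigma=3\epsilon$, and $\zeta=\epsilon^3$. Apply Lemma 5.1 with $T=K-3$, and write $\Lambda(p)=\sum_jc_jp(\lambda_j)$. Let $P,Q,F$ be the first three coordinates, which we call the core, and let $R$ be the next $T+1$. Define

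$$G^0=\begin{pmatrix}1&0&\gamma\\0&1&\gamma\\\gamma&\gamma&1\end{pmatrix},\qquad d=\tau\begin{pmatrix}0\\2\\2\sigma\end{pmatrix},\qquad G=\begin{pmatrix}G^0&dc^\top/L\\cd^\top/L&\operatorname{diag}(\lambda_j)\end{pmatrix},$$

and $x^*=(1,-1,0,L,\dots,L)^\top$. We take $L$ large. Constants in estimates involving $L$ may depend on all earlier choices, but not on time.

Since $\|G^0-I\|=3\sqrt2\epsilon^2$, we have $\|G-I\|\le5\epsilon^2$ for large $L$. Let $A$ be the direct sum of $G^{1/2}$ and a matrix that has more columns than rows and $\delta_{3K}\le\epsilon^2$. The added coordinates form $Z$. We extend $x^*$ by zero there, and the gradient and iterates vanish on $Z$.

On the core, $x_0=0$ gives $e_0=(-1,1,0)^\top$. In (5), replacing this by $(-1,-1,-2\sigma)^\top$ and replacing $\xi_1$ by $\xi_1-d$ changes no later state. So it suffices to verify (9) for these modified inputs. Assume that it holds before time $i$.

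*The sets $\mathcal S_l$.* The gradient $g_0$ equals $(1,-1,0)^\top+\mathcal O(\zeta)$ on the core and has order $L$ on $R$. Thus $P\cup Q\cup R\subseteq\mathcal S_0$. For $1\le l\le i$, only one coordinate of $\Omega$ is outside $\mathcal X_l$, so $[g_l]_{\mathcal S_l}=g_l$.

*The coordinates in $R$.* These are never dropped through time $i$. They obey the recursion of $-Lp_l(\lambda_j)$, with an additional input $\mathcal O(1/L)$ from the bounded core errors. All steps satisfy $|\mu_l-1|\le6\epsilon^2\le\epsilon/20$. The contraction that proved (18) therefore gives, at the coordinate with node $\lambda_j$,

$$e_l=-Lp_l(\lambda_j)+\mathcal O(1/L),\qquad v_l=-Lp_{l+1}(\lambda_j)+\mathcal O(1/L)\qquad(l\le i).$$

By (18), $x^*+v_i\ge L\epsilon/6-\mathcal O(1/L)\ge1$ on $R$.

*The early steps.* For $l\le T$, the polynomial $p_l$ has degree at most $T$, and $p_l(0)=1$. Lagrange interpolation bounds $\max_j|p_l(\lambda_j)|$ below by a positive constant depending only on the nodes. So for $l\le\min\{i,T\}$, the gradient has norm of order $L$ on $R$ and is bounded on the core. The Rayleigh quotient $\mu_l^{-1}$ in (3) is then within $\mathcal O(1/L)$ of $[1,1+\eta/2]$. Hence $|\mu_l-1|\le\eta$ for large $L$. This is trivial for unit steps. Since $p_i$ depends only on earlier steps, (11) applies to it.

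*The core.* For $i=0$, we get $\xi_0=\mathcal O(\zeta)$. For $i\ge1$,

$$\xi_i=(I-\mu_iG^0)e_i+\mu_i\Lambda(p_i)d+\mathcal O(L^{-2})=(I-\mu_iG^0)e_i+1_{\{i=1\}}d+\mathcal O(\zeta).$$

By item 2 of Lemma 4.1, $(I-\mu_iG^0)e_i$ is $\mathcal O(\epsilon^2)$ on $P\cup Q$ and equals $-2\gamma\chi_i+\mathcal O(\epsilon^3)$ on $F$. The modified input satisfies (9) for small $\epsilon$, which completes the induction. □

*Proof.* [Lemma 6.1] All estimates hold with probability tending to one. We use three standard facts; see [15, Chapter 9] for (a) and [16, Lemma 2.2] for the cap bound behind (c).

- (a) An $M\times m$ matrix $Y$ with iid $\mathcal N(0,1/M)$ entries, where $m\le M$ and $m\to\infty$, has $\|Y^\top Y-I\|=\mathcal O(\sqrt{m/M})$.
- (b) A centered Gaussian vector with covariance at most $I/M$ has projection longer than $s/\sqrt M$ on a fixed plane with probability at most $e^{-s^2/2}$.
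- (c) Let $z\in\mathbb R^k$ have zero sum and a law invariant under orthogonal maps that fix the all-ones vector. Then $\|z\|_\infty>s\|z\|/\sqrt{k-1}$ with probability at most $2ke^{-s^2/2}$.

*The partition.* Fix $F$ and $R$ in advance, and put $q=A1_F/\|A1_F\|$. Write each other column as $a_j=M^{-1/2}t_jq+a_j^\perp$, with $a_j^\perp\perp q$. The $t_j$ are iid standard normal, so $\max_j|t_j|\le\sqrt{2\log N}$. All columns have norm at most $2$.

Put $t=0.95\sqrt{2\log N}$, so that $\gamma=t\sqrt{k/M}$. The number of $j$ with $t_j\in[t,t+1/K]$ is binomial with mean $N^{0.0975-o(1)}/K\gg K$. Let $P$ be the first $k$ such indices, and $Q$ the next $k$.

Let $\tilde A$ be $A$ with $t_j$ replaced by $t$ on $P\cup Q$, and put $\tilde E=\tilde A^\top\tilde A-I$. Then

$$\|A-\tilde A\|\le(KM)^{-1/2}.\tag{19}$$

Given $A1_F$ and all $t_j$, the matrix of centered columns $(a_j-A1_F/k)_{j\in F}$, the matrix $A_R$, and the vectors $a_j^\perp$ are independent centered Gaussians. The conditional law of $\tilde A_\Omega$ is invariant under right multiplication by orthogonal maps that act separately on $P,Q,F$ and fix $1_P,1_Q,1_F$. We apply (b) and (c) under this conditioning.

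*Item 1.* Form $Y$ from $A_\Omega$ by replacing the $t_j$ on $P\cup Q$ with fresh standard normals. Unconditionally, $Y$ has iid Gaussian entries, and $q=Y1_F/\|Y1_F\|$. By (a), in spectral norm,

$$\tilde A_\Omega=Y\Big(I+\frac\gamma k1_Fh^\top\Big)+\mathcal O\big(\sqrt{K/M}\big),\qquad\text{so}\qquad\|\tilde E_{\Omega\Omega}-E^0\|=\mathcal O\big(\sqrt{K/M}\big).\tag{20}$$

On $P\cup Q\cup F$, the same estimate holds with $k$ in place of $K$. Item 1 follows from (19) and (20). They also give

$$\|(E-\tilde E)_{\Omega\Omega}z\|+\|(E-\tilde E)z\|_\infty=\mathcal O(M^{-1/2})\quad\text{for }z\in\mathbb R^\Omega,\ \|z\|\le\sqrt K.\tag{21}$$

*Item 2.* For $z=\alpha_11_P+\alpha_21_Q$, we have

$$q^\top\tilde Az=\gamma\sqrt k(\alpha_1+\alpha_2),\qquad\|\tilde Az\|\le(1+\gamma^2+o(1))\sqrt k\|\alpha\|.$$

The vectors $\tilde Az$ lie in a plane that is conditionally independent of the centered columns of $F$ and of the $a_j^\perp$ with $j\in Z$.

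For $j\in F$, the mean column $A1_F/k$ contributes $(1+o(1))\gamma(\alpha_1+\alpha_2)$ to $[\tilde Ez]_j$. Apply (b) with $s=0.2\sqrt{2\log N}+1$ to the $k\le N^{1/25}$ centered columns. Each contributes at most $0.215\gamma\|\alpha\|$.

For $j\in Z$, the component along $q$ contributes at most $1.5\gamma^2\|\alpha\|$. By (b) with $s=\sqrt{2\log N}+1$, the vector $a_j^\perp$ contributes at most $1.055\gamma\|\alpha\|$. With (21), this proves (12).

On $Z$, we also have $|[E1_F]_j|=|t_j|\|A1_F\|/\sqrt M=\mathcal O(\gamma)$. On each of $P,Q,F$, the vector $\tilde E1_B$ has mean $\mathcal O(\gamma)$, and its centered part has norm $\mathcal O(k/\sqrt M)$. By (c) with $s=2\sqrt{\log N}$, its entries are $\mathcal O(\gamma)$. Together with (21), this completes item 2.

*Item 3.* Since $(I-J)E^0=0$, we can fix $\omega=\mathcal O(\sqrt{K/M})$ with $\|(I-J)\tilde E_{\Omega\Omega}\|\le\omega/2$. Define atoms by $\mathcal A_0=\{1_P,1_Q,1_F\}$ and

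$$\mathcal A_{m+1}=\big\{\omega^{-1}[(I-J)\tilde E_{\Omega\Omega}z]_B:\ z\in\mathcal A_m,\ B\in\{P,Q,F,R\}\big\}.$$

Level $m$ has at most $3\cdot4^m$ atoms, each of norm at most $2^{-m}\sqrt k$. Every atom is an equivariant function of $\tilde A_\Omega$, so (c) applies to $[(I-J)\tilde E_{\Omega\Omega}z]_B$ for $B\in\{P,Q,F\}$. The atoms are also conditionally independent of the $a_j^\perp$ with $j\in Z$.

Take $s_m=2\sqrt{\log N+m}$. The total failure probability in (b) and (c) is $\mathcal O(\sum_m4^mNe^{-s_m^2/2})=o(1)$. Hence, for all $m$ and all $z\in\mathcal A_m$,

$$|[\tilde Ez]_j|\le\begin{cases}\big(\|\tilde E_{\Omega\Omega}\|+s_m\omega\big)\|z\|/\sqrt{k-1},&j\in P\cup Q\cup F,\\[2pt](|t_j|+s_m)\|\tilde Az\|/\sqrt M,&j\in Z.\end{cases}$$

Because $K\log N/M$ is bounded, so are both expressions, uniformly in $m$ and $N$. The entries of $\tilde Ez$ are also bounded for $z$ in the Euclidean unit ball of $\mathbb R^\Omega$.

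Let $|\cdot|_*$ have as its unit ball the closed absolutely convex hull of this Euclidean ball and all the atoms. Each atom is supported on one block, so restriction to a block does not increase the norm. By construction,

$$|z|_*\le\|z\|\le\sqrt K|z|_*,\qquad |(I-J)\tilde E_{\Omega\Omega}z|_*\le4\omega|z|_*.$$

This proves (13) for $\tilde E$, and (21) transfers it to $E$. □

*Proof.* [Proposition 4] For $\beta\ge1$, the Gaussian RIP bound gives $\delta=\mathcal O(\beta^{-1/2})$ with probability tending to one [15, Chapter 9]. So item 1 follows from Proposition 1.

For item 2, note that $\gamma\to0.95\sqrt{2\theta/\beta}$. At $\theta=1/3$, this limit exceeds $3.1\epsilon^2$. For MIHT, decrease $\theta$ until the limit equals $3.1\epsilon^2$. For ∞-IHT, keep $\theta=1/3$, so that $\delta=\mathcal O(\gamma)$. In both cases $\mu_i=1+\mathcal O(\gamma)$ and $\sigma\ge3\epsilon$. By the choice of $C$ and $\epsilon_0$, we can make $\sigma$ smaller than any prescribed absolute constant.

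Take the partition of Lemma 6.1. Define $x^*$ and $x_0$ by (8) outside $R$, and set both equal to $K$ on $R$. Both vectors are $K$-sparse. Assume that (9) and $\Omega\subseteq\mathcal S_l$ hold for $l<i$. We prove them for $l=i$. All $o(1)$ terms below are uniform in $i$.

*Fluctuations.* Put $r_l=(I-J)e_l$ and $w_l=(I-J)[v_l]_\Omega$. On a kept block, $r_{l+1}=w_l$. On a dropped block, $e_{l+1}$ is constant, so $r_{l+1}=0$. Thus Property 2 applies blockwise, with the norm $|\cdot|_*$ and the inputs

$$(I-J)[\xi_l]_\Omega=(1-\mu_l)r_l-\mu_l(I-J)E_{\Omega\Omega}e_l.$$

Let $W_l$ be the sum of $\nu([r_l]_B,[w_l]_B)$ over the four blocks. Then $\sum_B|[r_{l+1}]_B|_*\le W_l$, and $|Je_l|_*\le6$ by Lemma 4.1. By (13), $W_0=o(1)$ and

$$W_l\le\big(\rho+|1-\mu_l|+o(1)\big)W_{l-1}+o(1)\le(1-\epsilon/6)W_{l-1}+o(1)\qquad(1\le l<i).\tag{22}$$

Since $\epsilon$ is fixed and $r_0=0$, it follows that $|r_i|_*=o(1)$. Outside $R$, Lemmas 4.1 and 6.1 now give, entrywise,

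$$Ee_i=EJe_i+o(1)=\chi_iEh+\mathcal O(\gamma\sigma).\tag{23}$$

*The inclusion $\Omega\subseteq\mathcal S_i$.* This needs proof only for ∞-IHT. It suffices that every entry of $|g_i|$ on $D_i$ exceed every entry on $Z$. If $\chi_i\ne0$, these entries are $1+\mathcal O(\gamma)$ and $\mathcal O(\gamma)$, respectively.

If $\chi_i=0$, write $Je_i=\alpha_11_P+\alpha_21_Q$. We claim that $|\alpha_1+\alpha_2|\ge1.3\|\alpha\|$ and that $\|\alpha\|$ is bounded away from zero. Given the claim, (12) and (23) give the required separation:

$$|g_i|\ge1.08\gamma\|\alpha\|-o(1)\ \text{ on }F,\qquad |g_i|\le1.06\gamma\|\alpha\|+o(1)\ \text{ on }Z.$$

For $i\ge4$, the claim follows from item 3 of Lemma 4.1. For $i=1$, put $z=-e_0=h+2\sigma1_F$. Then $[g_0]_{\mathcal S_0}=z+[Ez]_{\mathcal S_0}$, and the second term has norm at most $\delta\|z\|$. By item 1 of Lemma 6.1,

$$\mu_0^{-1}=1+\frac{z^\top Ez}{\|z\|^2}+\mathcal O(\delta^2)=1+\frac{4\gamma\sigma}{1+2\sigma^2}+\mathcal O(\gamma^2).$$

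Since $\gamma\le\sigma^2/3$, both $\alpha_1$ and $\alpha_2$ equal

$$\mu_0(1+2\gamma\sigma+2\gamma^2)-1+o(1)=-2\gamma\sigma\big(1+\mathcal O(\sigma)\big).$$

This proves the claim.

*The bounds (9).* Formula (16) now holds, and $\xi_i=0$ outside $\mathcal S_i$. By (23), $\xi_i=\mathcal O(\sigma\epsilon)$ on $P\cup Q$, and $\xi_i=-\chi_iEh+\mathcal O(\gamma\sigma)$ on $F$ and on $Z\cap\mathcal S_i$. By (12), $|Eh-2\gamma|\le0.32\gamma$ on $F$ and $|Eh|\le1.5\gamma$ on $Z$. This gives the first three lines of (9).

Finally, (22) extends to time $i$. Hence $|v_i|\le\sqrt K\,W_i\le K-1$ on $R$, which gives the last line. By induction, the run is trapped. □
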